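\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,comma]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\title{The Limits of Independence in Strategy-Proof\\ Weighted-Product Market Makers}
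\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose two or more liquidity providers vote on the weights of a weighted-product pool with $n\ge3$ assets.
Feys showed that no fair rule is strategy-proof in the Aitchison metric, where fairness requires each exchange rate to ignore every other asset.
We determine how far that requirement can be weakened for unanimous, strategy-proof rules.
If each rate depends on at most $k<n$ assets, then some provider dictates at least $1+\lceil (n-k)/\lfloor k/2\rfloor\rceil$ dimensions of the outcome, and this bound is attained for every $k\ge2$.
Under anonymity, therefore, some rate depends on \emph{all} $n$ assets.
The average rate then depends on at least $2(n+1)/3$ assets, with equality exactly for rules that vote along a binary tree of assets.
Such rules can still be cheap to check.
For the best anonymous rule, verifying the hardest rate takes $2\log_2 n-\Theta(\log\log n)$ continuous real statistics per provider.
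\end{abstract}

\section{Introduction}

\subsection{The Question}

A weighted-product market maker trades along the level sets of $\prod_i I_i^{\alpha_i}$, where $I$ is the vector of reserves.
At given reserves, the ratio $\alpha_i/\alpha_j$ fixes the exchange rate between assets $i$ and $j$.
We call this ratio the $(i,j)$-price.
\citet{feys} asked whether the liquidity providers (LPs) could choose $\alpha$ by vote.
He proved that with $n\ge3$ assets no rule satisfies both strategy-proofness and a list of Arrovian axioms.

His central axiom is \emph{mechanism IIA}, under which the $(i,j)$-price may use only the $(i,j)$-ratios that the LPs report.
Its motivation is auditing, since one price can then be checked from one number per LP.
The axiom forces a weighted geometric mean, and a mean that mixes several reports can be manipulated.
Relaxing it is the first of the escape routes that Feys lists.

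A designer might hope that a small relaxation is enough.
Each price could be allowed to consult a numeraire, or ten related assets, or half of the pool.
The functional equation behind the impossibility is no longer available once a third asset is admitted.
How many assets must a price consult before anonymous, strategy-proof voting becomes possible?
And how much data does an auditor then need?

\subsection{Contributions}

Call a rule \emph{admissible} if it is unanimous, continuous, and strategy-proof in the Aitchison metric.
Throughout, there are $n\ge3$ assets and $m\ge2$ LPs.
We prove three lower bounds and give a construction for each.

The first is an exact trade-off between independence and dictatorship (Theorem~\ref{thm:tradeoff}).
Let $2\le k<n$.
If every price of an admissible rule depends on at most $k$ assets, then a single LP dictates at least
\[
1+\left\lceil\frac{n-k}{\lfloor k/2\rfloor}\right\rceil
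\]
of the $n-1$ log-ratio dimensions of the pool, and some such rule attains this number.
At $k=2$ the LP is a full dictator, which recovers Feys's impossibility.
At $k=n-1$ the LP still dictates two dimensions.
So the conflict with anonymity remains when each price is required to ignore just \emph{one} asset, which the designer may choose separately for each price.

The second bound concerns the typical price (Theorem~\ref{thm:trees}).
Under an anonymous admissible rule, the average price depends on at least $2(n+1)/3$ assets.
Equality holds precisely for \emph{tree rules}, which split the assets in two recursively and hold a separate vote on each split.

The third bound counts numbers in place of assets (Theorem~\ref{thm:audit}).
Let an auditor of a price receive any continuous summary of each report.
For the best anonymous admissible rule, the hardest price needs a summary of dimension $2\log_2n-\Theta(\log\log n)$.
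The geometric fact behind the lower bound is that a regular simplex with $n$ vertices in $\R^{n-1}$, however it is rotated, has two vertices that differ in $2\log_2 n-O(\log\log n)$ or more coordinates.

All three bounds use a decomposition theorem (Theorem~\ref{thm:decomp}).
It turns the independence properties of an arbitrary admissible rule into linear conditions on a family of orthogonal projections, without classifying the rules.

\subsection{The Design Choice and Scope}

We keep Feys's domain and preferences, but ask for unanimity in place of Pareto efficiency.
This strengthens the lower bounds, and it is also needed to isolate the role of independence.
\citet{pss92} showed that in Euclidean dimension at least two, an anonymous, Pareto efficient, strategy-proof rule exists only in the plane with an odd number of agents.
For $n\ge4$, therefore, a designer who keeps anonymity and Pareto efficiency cannot obtain strategy-proofness by relaxing IIA.
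Our constructions are unanimous, and we do not claim that they are Pareto efficient.

\subsection{Related Literature}

Our starting point is \citet[Theorem~5.1]{feys}, which treats the case $k=2$.
We know of no earlier bound in this model for $k\ge3$.
The idea of measuring a departure from IIA by the set of alternatives relevant to each pair comes from \citet{ck00,ck07}.
They show that a very weak independence condition already excludes anonymity for Paretian social welfare functions.
Their results concern rankings and do not involve incentives.

In log-ratio coordinates our rules are mechanisms for Euclidean facility location.
\citet{kr84} characterized the anonymous, continuous, strategy-proof ones in the plane.
The closest result in higher dimension is due to \citet{jia}.
He shows that an anonymous, unanimous, strategy-proof rule takes order statistics in a fixed orthonormal basis, provided that it is translation-equivariant and each agent has bounded influence.
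For those rules our decomposition follows from his theorem.
Theorem~\ref{thm:decomp} has a weaker conclusion, but it needs neither anonymity nor the two provisos.
We use the option-set method \citep{bp90} and the known description of individual responses as convex projections \citep{kr84,pss93}.

Tree bases are the \emph{balances} of compositional data analysis \citep{ep05}.
The count that they attain is the cost of a hierarchical clustering of a clique in \citet{dasgupta}.
Measuring information by the dimension of a message space goes back to Hurwicz and to \citet{mr74}.
\citet{cs00} proved that an orthogonal matrix with a zero-free column has at least about $n\log_2n$ nonzero entries.
Their bound does not give ours, because we count entries that \emph{differ}, and a basis with no zero entries can separate most pairs of assets by only two vectors.
Our proof combines a rank argument with the random-sign count of \citet{hansel}.

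\subsection{Executive Summary}

\begin{itemize}
\item \emph{The cost of local prices.} If each price of an admissible rule consults at most $k<n$ assets, one LP controls at least $2n/k-1$ dimensions.
\item \emph{The cost of anonymity.} An anonymous admissible rule has a price that consults every asset, and its average price consults more than two thirds of them.
\item \emph{What remains of auditability.} Under a suitable anonymous admissible rule, about $2\log_2n$ numbers per LP verify any one price. The factor $2$ is optimal.
\end{itemize}

\subsection{Outline}

Sections~\ref{sec:setup} and~\ref{sec:axioms} give the model.
Section~\ref{sec:decomp} proves the decomposition.
Sections~\ref{sec:tradeoff}, \ref{sec:trees}, and~\ref{sec:audit} prove the three bounds.
Section~\ref{sec:pools} applies them to opinion pools, and Section~\ref{sec:discussion} discusses what remains open.

\section{Setup}\label{sec:setup}

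\subsection{Pools, Prices, and Rules}

The asset set is $A=\{1,\dots,n\}$ with $n\ge3$, and there are $m\ge2$ LPs.
A pool is a vector $\alpha$ in the open simplex.
The map $\clr(\alpha)_i=\log\alpha_i-\frac1n\sum_a\log\alpha_a$ identifies the set of pools with
\[
H=\Bigl\{x\in\R^n \Bigm| \sum_a x_a=0\Bigr\},
\]
and the Aitchison metric with the Euclidean metric.
With $e_{ij}=e_i-e_j$, the logarithm of the $(i,j)$-price at $x\in H$ is $\ip{e_{ij}}{x}$.

A \emph{rule} is a map $F\colon H^m\to H$ from the reports $x_1,\dots,x_m$ to a pool.
Feys's mechanisms also take deposits as input.
Fixing the deposits gives a rule in our sense.

\subsection{What a Price Depends On}

Put $u_a=e_a-\frac1n\one\in H$.
Multiplying the reported weight of asset $a$ by $e^t$ and renormalizing adds $tu_a$ to the report.
We have
\begin{equation}\label{eq:simplex}
\ip{v}{u_a}=v_a\quad(v\in H),\qquad u_i-u_j=e_{ij},\qquad \ip{u_i}{u_j}=-\tfrac1n\quad(i\ne j).
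\end{equation}

\begin{definition}[Relevant Directions and Assets]
Fix a rule $F$ and assets $i\ne j$.
Let $Q_{ij}$ be the subspace of all $q\in H$ such that adding a real multiple of $q$ to any one report never changes $\ip{e_{ij}}{F}$.
Let $S_{ij}$ be its orthogonal complement in $H$, and put
\[
A_{ij}=\{a\in A\mid u_a\notin Q_{ij}\}.
\]
The $(i,j)$-price \emph{depends on} the assets in $A_{ij}$ and \emph{ignores} the others.
\end{definition}

By \eqref{eq:simplex}, the price ignores $a$ exactly when every $v\in S_{ij}$ has $v_a=0$.
For nonempty $T\subseteq A$, let $H_T$ consist of the vectors of $H$ supported on $T$.
Two reports have the same ratios within $T$ exactly when their difference lies in $H_T^\perp=\operatorname{span}\{u_a\mid a\notin T\}$.
Hence the $(i,j)$-price is a function of the reported ratios within $T$ if and only if $A_{ij}\subseteq T$.

\subsection{Notation}

Let $C\subseteq H$ be nonempty, closed, and convex.
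We write $P_C$ for the nearest-point projection onto $C$ and $\ri C$ for its relative interior.
The subspace $\dir C$ is parallel to the affine hull $\aff C$, and $\lin C$ is the largest subspace $L$ with $C+L=C$.
An \emph{exposed face} is the set of maximizers over $C$ of a linear functional, when that set is nonempty.
The zero functional is allowed.
For subspaces $L'\subseteq L$ we put $L\ominus L'=L\cap L'^\perp$.
We write $\lg$ for $\log_2$.
Standard facts about convex sets can be found in \citet{rockafellar} and \citet{schneider}.

\section{Axioms}\label{sec:axioms}

\subsection{Admissibility and Anonymity}

\begin{description}
\item[(U) Unanimity.] $F(y,\dots,y)=y$ for all $y\in H$.
\item[(SP) Strategy-proofness.] $\|F(x)-x_\ell\|\le\|F(y,x_{-\ell})-x_\ell\|$ for all profiles $x$, LPs $\ell$, and reports $y$.
\item[(C) Continuity.] $F$ is continuous.
\end{description}

A rule with these three properties is \emph{admissible}.
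The same definition applies with any Euclidean space in place of $H$.
Axiom (C) could be omitted, since a strategy-proof rule with convex range is continuous \citep[Theorem~7.1]{jia}.
Adding $q\in Q_{ij}$ to every report of a unanimous profile shows that $q\perp e_{ij}$.
So $e_{ij}\in S_{ij}$ and $i,j\in A_{ij}$ for every admissible rule.

A rule is \emph{anonymous} if permuting the reports does not change the outcome.

\subsection{Weak Independence and Partial Dictatorship}

\begin{description}
\item[(A3$_k$) Independence of order $k$.] $|A_{ij}|\le k$ for all $i\ne j$.
\end{description}

At fixed deposits, mechanism IIA is (A3$_2$).
The condition weakens as $k$ grows and is vacuous at $k=n$.

\begin{definition}[Dictated Dimension]
The subspace \emph{dictated} by LP $\ell$ is
\[
Z_\ell=\{v\in H\mid \ip{v}{F(x)}=\ip{v}{x_\ell}\text{ for all }x\in H^m\}.
\]
The \emph{dictated dimension} of $F$ is $\delta(F)=\max_\ell\dim Z_\ell$.
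\end{definition}

A dictatorship has $\delta(F)=n-1$, and an anonymous rule has $\delta(F)=0$.

\subsection{Basic Examples}\label{sec:examples}

Split $H$ into orthogonal subspaces, and on each one apply an admissible rule to the projected reports.
The sum is admissible, because squared distances add.
In particular, let $\med$ denote the $\lceil m/2\rceil$-th smallest of $m$ numbers, and let $\B$ be an orthonormal basis of $H$.
The \emph{basis median}
\[
F_\B(x)=\sum_{v\in\B}\med_\ell\ip{v}{x_\ell}\;v
\]
is anonymous and admissible.
Its $(i,j)$-price uses only the numbers $\ip{v}{x_\ell}$ with $v_i\ne v_j$.
We say that such a vector $v$ \emph{separates} $i$ and $j$.

\section{Decomposition: From Rules to Projections}\label{sec:decomp}

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $F$ be admissible.
There is an orthogonal decomposition $H=E_1\oplus\dots\oplus E_N$ into nonzero subspaces such that
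\begin{enumerate}[label=(\alph*),nosep]
\item $P_{E_r}e_{ij}\in S_{ij}$ for all $r$ and all $i\ne j$;
\item each $E_r$ is a line or is contained in some $Z_\ell$.
\end{enumerate}
In particular, if $\delta(F)\le1$, then $H$ has an orthonormal basis $\B$ such that
\begin{equation}\label{eq:basis}
v\in\B\ \text{ and }\ v_i\ne v_j\quad\Longrightarrow\quad v\in S_{ij}.
\end{equation}
\end{theorem}

The proof has three steps.
\begin{enumerate}[label=(\arabic*),nosep]
\item Each LP acts on the outcome through projection onto a convex option set.
\item The space $H$ is the orthogonal sum of the directions of $m$ faces of option sets.
\item Each such direction splits into lines and a dictated subspace, all satisfying (a).
\end{enumerate}
The rule $F$ is admissible throughout this section.

\subsection{Option Sets}

Fix the reports outside a coalition.
The \emph{option set} of the coalition is the set of outcomes that its members can then produce.
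Part (a) below is known \citep{kr84,pss93,jia}, and we include its short proof.

\begin{lemma}\label{lem:option}
(a) Every option set $O$ is closed and convex.
If all members of the coalition report $y$, the outcome is $P_Oy$.
In particular, $F$ is $1$-Lipschitz in each report.

(b) Every option set $O$ of the single LP $\ell$ has $\lin O=Z_\ell$.
\end{lemma}

\begin{proof}
(a) Start from any reports of the coalition and change them to $y$ one at a time.
By (SP), no change moves the outcome farther from $y$.
So the final outcome $f(y)$ is a point of $O$ nearest to $y$.
Taking $y$ in the closure of $O$ shows that $O$ is closed.
If $w$ is any point of $O$ nearest to $y$, then it is the unique point nearest to $y+t(w-y)$ for $0<t\le1$.
By (C), $f(y)=w$.
Nearest points are thus unique, and $O$ is convex by the Bunt--Motzkin theorem.

(b) By the Lipschitz property, any two option sets of $\ell$ are at finite Hausdorff distance.
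They therefore have the same recession cone, and hence the same space $\lin O$.
Projection onto $O$ preserves the component along $\lin O$, so $\lin O\subseteq Z_\ell$.
Conversely, let $v\in Z_\ell$, and let the other LPs report $0$.
Then $0\in O$, so $\|P_Ov\|\le\|v\|$.
Also $\ip{v}{P_Ov}=\|v\|^2$, so $P_Ov=v$.
Thus $O$ contains the subspace $Z_\ell$, which gives $Z_\ell\subseteq\lin O$.
\end{proof}

\subsection{One Face for Each Provider}

\begin{lemma}\label{lem:peel}
There is an orthogonal decomposition $H=D_1\oplus\dots\oplus D_m$ in which $D_\ell=\dir\Phi_\ell$ for an exposed face $\Phi_\ell$ of some option set of LP $\ell$.
\end{lemma}

\begin{proof}
We fix the reports in order.
Suppose that those of LPs $1,\dots,\ell-1$ have been fixed.
Let $C$ be the option set of $\{\ell,\dots,m\}$, and put $L=\dir C$.
Let $g(x,y)$ be the outcome when LP $\ell$ reports $x$ and all later LPs report $y$.
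By Lemma~\ref{lem:option},
\[
g(x,y)=P_{C(x)}y=P_{O(y)}x,
\]
where $C(x)\subseteq C$ is an option set of the later LPs and $O(y)\subseteq C$ is an option set of $\ell$.
If $\ell=m$, then $C(x)$ is a point.
For $x\in C$ we have $g(x,x)=x$, so $x\in C(x)$.

Choose $x^0\in\ri C$ to maximize $\dim C(x)$ over $\ri C$.
Put $L'=\dir C(x^0)$ and $D=L\ominus L'$.
Let $y^0$ be the barycenter of a simplex of dimension $\dim L'$ contained in $C(x^0)$.
Note that $x^0-y^0\in L'$.

\emph{Step 1: $\aff C(x)=x+L'$ for $x\in C$ near $x^0$.}
Put $\varepsilon=\|x-x^0\|$.
The Lipschitz property gives
\begin{equation}\label{eq:close}
\|P_{C(x)}y-P_{C(x^0)}y\|\le\varepsilon\qquad\text{for all }y\in H.
\end{equation}
Projecting the vertices of the simplex onto $C(x)$ moves each by at most $\varepsilon$.
For small $\varepsilon$ the new points are affinely independent, and by maximality they span $\aff C(x)$.
Any point of $\aff C(x)$ within $\varepsilon$ of $y^0$ has nearly equal barycentric coordinates with respect to them.
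For small $\varepsilon$, it therefore lies in $\ri C(x)$.

Let $\nu\perp L'$ and $t\in\R$.
Since $P_{C(x^0)}(y^0+t\nu)=y^0$, inequality \eqref{eq:close} puts $P_{C(x)}(y^0+t\nu)$ within $\varepsilon$ of $y^0$, and hence in $\ri C(x)$.
So this point is the projection of $y^0+t\nu$ onto $\aff C(x)$.
It is then an affine and bounded function of $t$, which forces $\nu\perp\dir C(x)$.
Thus $\dir C(x)\subseteq L'$, and the dimensions agree.
As $x\in C(x)$, the claim follows.

\emph{Step 2: $D$ is the direction of a face.}
Put $O=O(y^0)$.
For $x\in C$ near $x^0$, Step~1 with $t=0$ gives
\begin{equation}\label{eq:local}
P_Ox=P_{x+L'}\,y^0=y^0+P_D(x-x^0).
\end{equation}
Both ends of \eqref{eq:local} depend only on the projection of $x$ onto $\aff C$.
Since $x^0\in\ri C$, they agree for all $x\in H$ near $x^0$.

Let $\Phi$ be the face of $O$ exposed by $\nu^0=x^0-y^0$.
It contains $y^0=P_Ox^0$.
Since $\nu^0\perp D$, equation \eqref{eq:local} shows that $\Phi$ contains a neighborhood of $y^0$ in $y^0+D$.
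Conversely, let $w\in\Phi$ be near $y^0$.
Then $P_O(w+\nu^0)=w$, and \eqref{eq:local} gives $w-y^0\in D$.
Hence $\dir\Phi=D$.

Now set $D_\ell=D$, fix the report of LP $\ell$ at $x^0$, and continue with $C(x^0)$ in place of $C$.
The first space $L$ is $H$ by (U), and the last space $L'$ is $\{0\}$.
\end{proof}

\subsection{Splitting a Face}

Call a nonempty closed convex set $C\subseteq H$ \emph{compatible} if
\[
\ip{e_{ij}}{P_C(x+q)}=\ip{e_{ij}}{P_Cx}\qquad\text{for all }i\ne j,\ x\in H,\ q\in Q_{ij}.
\]
The option sets of a single LP are compatible, by the definition of $Q_{ij}$.
A subspace $E$ is compatible exactly when $P_Ee_{ij}\in S_{ij}$ for all $i\ne j$.
In particular, a line $\R v$ is compatible exactly when $v$ belongs to
\[
\V=\bigcap_{i\ne j}\bigl(e_{ij}^\perp\cup S_{ij}\bigr).
\]
The set $\V$ is a finite union of subspaces of $H$.

\begin{lemma}\label{lem:inherit}
Let $C$ be compatible, and put $L=\dir C$.
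Then $L$ and all exposed faces of $C$ are compatible.
If a relative boundary point of $C$ has a unique unit outer normal $\nu\in L$, then $\nu\in\V$.
\end{lemma}

\begin{proof}
Compatibility is preserved by translations, by dilations, and by pointwise limits of projections.

Let $\Phi$ be exposed by $\nu$, and let $h$ be the maximum of $\ip{\nu}{\cdot}$ on $C$.
For $t>0$, the point $w_t=P_C(x+t\nu)$ minimizes $\|w-x\|^2+2t(h-\ip{\nu}{w})$ over $C$.
Hence
\[
\|w_t-x\|^2+2t\bigl(h-\ip{\nu}{w_t}\bigr)\le\|P_\Phi x-x\|^2.
\]
So $w_t$ is bounded, and every limit point as $t\to\infty$ lies in $\Phi$ and is at least as close to $x$ as $P_\Phi x$.
Thus $w_t\to P_\Phi x$, and $\Phi$ is compatible.

For $z\in C$, the sets $t(C-z)$ increase with $t$, and their union is dense in the tangent cone $K$ at $z$.
Their projections converge to $P_K$, so $K$ is compatible.
If $z\in\ri C$, then $K=L$.
If $z$ has a unique unit outer normal $\nu\in L$, then $K$ is a half-space of $L$ and
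\[
P_Kx=P_Lx-\max\{\ip{\nu}{x},0\}\,\nu.
\]
Comparing $x=0$ with $x=\pm q$ gives $\ip{e_{ij}}{\nu}\ip{\nu}{q}=0$ for all $q\in Q_{ij}$.
This says that $\nu\in\V$.
\end{proof}

\begin{lemma}\label{lem:split}
If $C$ is compatible, then $\dir C$ is an orthogonal sum of compatible lines and one compatible subspace of $\lin C$.
\end{lemma}

\begin{proof}
We use induction on $\dim C$, and put $L=\dir C$.
If $C$ is affine, then $L=\lin C$ and we are done.
Otherwise its relative boundary is nonempty.

Write $\V\cap L$ as a finite union of subspaces.
For each of them, the relative boundary points that have a unit outer normal in that subspace form a closed set.
Points with a unique unit outer normal in $L$ are dense in the relative boundary, so by Lemma~\ref{lem:inherit} these finitely many closed sets cover it.
One of them therefore has interior.
We obtain a subspace $W\subseteq\V\cap L$ and a nonempty open subset $U$ of the relative boundary, every point of which has a unit outer normal in $W$.

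Fix $z\in U$.
We claim that $z+e\in C$ for all small $e\in L\ominus W$.
Choose $c\in\ri C$ and put $z_\theta=z+\theta(c-z)$.
Fix a small $\theta_0>0$.
For small $e$, we have $z_{\theta_0}+e\in\ri C$, and every relative boundary point of the form $z_\theta+e$ with $0\le\theta\le\theta_0$ lies in $U$.
If $z+e\notin C$, there is such a boundary point with $\theta>0$.
It has a unit outer normal $\nu'\in W$.
Since $\nu'\perp e$, the point $z_\theta$ also maximizes $\ip{\nu'}{\cdot}$ on $C$.
This is impossible because $z_\theta\in\ri C$, and the claim follows.

Let $\Phi$ be the face exposed by a unit outer normal $\nu\in W$ at $z$.
It has smaller dimension than $C$, and $\dir\Phi\supseteq L\ominus W$ by the claim.
Hence $L\ominus\dir\Phi\subseteq W\subseteq\V$.
Any orthonormal basis of $L\ominus\dir\Phi$ therefore gives compatible lines.
Finally, $\Phi$ is compatible and $\lin\Phi\subseteq\lin C$, so the induction hypothesis splits $\dir\Phi$.
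\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
The faces $\Phi_\ell$ of Lemma~\ref{lem:peel} are compatible by Lemma~\ref{lem:inherit}.
They satisfy $\lin\Phi_\ell\subseteq Z_\ell$ by Lemma~\ref{lem:option}(b).
Apply Lemma~\ref{lem:split} to each face and discard the zero summands.
If $\delta(F)\le1$, every summand is a line, and (a) becomes \eqref{eq:basis}.
\end{proof}

\section{The Impossibility under Weak Independence}\label{sec:tradeoff}

\subsection{Statement of the Trade-Off}

\begin{theorem}[Exact Trade-Off]\label{thm:tradeoff}
Let $n\ge3$, $m\ge2$, and $2\le k\le n-1$.
The minimum of $\delta(F)$ over all admissible rules satisfying \textup{(A3$_k$)} is
\[
1+\left\lceil\frac{n-k}{\lfloor k/2\rfloor}\right\rceil.
\]
In particular, every admissible rule with $\delta(F)\le1$, and so every anonymous admissible rule, has a price that depends on all $n$ assets.
\end{theorem}

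Feys's Pareto axiom implies (U), and his anonymity axiom makes the rule anonymous at equal deposits.
His impossibility theorem therefore remains true with (A3$_{n-1}$) in place of mechanism IIA and with unanimity in place of Pareto efficiency.

\subsection{A Small Set of Prices That Depends on Every Asset}

\begin{lemma}\label{lem:window}
Let $F$ be admissible, and let $d=\max_r\dim E_r$ in Theorem~\ref{thm:decomp}.
There is a set $J$ of $d+1$ assets such that every asset lies in $A_{ij}$ for some distinct $i,j\in J$.
\end{lemma}

\begin{proof}
Suppose not.
For every set $J$ of $d+1$ assets, choose an asset $a(J)$ that all prices within $J$ ignore.
Necessarily $a(J)\notin J$.
Start from $d+1$ distinct assets and continue by
\[
a_s=a(\{a_{s-d-1},\dots,a_{s-1}\}).
\]
Any $d+2$ consecutive terms are distinct.
The recursion has finitely many states, so it enters a cycle.
We may therefore take $(a_s)$ to be periodic and indexed by $\mathbb Z$.

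Fix a summand $E=E_r$ and put $y_s=P_Eu_{a_s}$.
If $a\notin A_{ij}$, then $\ip{P_Eu_a}{P_Eu_i-P_Eu_j}=\ip{u_a}{P_Ee_{ij}}=0$ by Theorem~\ref{thm:decomp}(a).
Hence there are numbers $c_s$ with
\begin{equation}\label{eq:window}
\ip{y_s}{y_{s-1}}=\ip{y_s}{y_{s-2}}=\dots=\ip{y_s}{y_{s-d-1}}=c_s.
\end{equation}
We show that every $c_s$ is nonnegative.

Call $s$ \emph{marked} if $c_s=\|y_s\|^2$.
The $d+2$ points $y_s,\dots,y_{s+d+1}$ of $E$ are affinely dependent.
So one of them, say $y_t$ with $t>s$, is an affine combination of $y_s,\dots,y_{t-1}$.
By \eqref{eq:window}, $t$ is marked.
Thus any $d+1$ consecutive indices include a marked one.

If $s<t$ are consecutive marked indices, then $t-s\le d+1$, so $\ip{y_t}{y_s}=\|y_t\|^2$.
Equivalently,
\[
\|y_s\|^2=\|y_t\|^2+\|y_s-y_t\|^2.
\]
By periodicity, all marked indices carry the same vector $o$.
Now take any $s$.
A marked index among the next $d+1$ indices gives $\ip{o}{y_s}=\|o\|^2$.
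A marked index among the previous $d+1$ indices gives $c_s=\ip{y_s}{o}$.
Hence $c_s=\|o\|^2\ge0$.

Summing $\ip{P_{E_r}u_{a_s}}{P_{E_r}u_{a_{s-1}}}\ge0$ over $r$ gives $\ip{u_{a_s}}{u_{a_{s-1}}}\ge0$.
This contradicts \eqref{eq:simplex}.
\end{proof}

\subsection{Proof of the Trade-Off}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{Lower bound.}
Let $F$ satisfy (A3$_k$), and take $d$ and $J$ from Lemma~\ref{lem:window}.
For an asset $a$, call $i,j\in J$ equivalent if $i=j$ or $a\notin A_{ij}$.
This relation is transitive because $e_{ij}+e_{jh}=e_{ih}$, and it has at least two classes by the lemma.
Choose one class, and set $b(i)_a=1$ for $i$ in that class and $b(i)_a=0$ otherwise.
We obtain $d+1$ words $b(i)\in\{0,1\}^A$ with no constant coordinate.
The words $b(i)$ and $b(j)$ differ only within $A_{ij}$, so their Hamming distance is at most $k$.

Visit the words in a closed tour of $d+1$ steps, taking those of even weight first.
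Each coordinate changes at least twice, so the tour has length at least $2n$.
At most two steps change the parity of the weight.
Every other step has even length, which is at most $2\lfloor k/2\rfloor$.
Therefore
\begin{equation}\label{eq:capacity}
n\le k+(d-1)\lfloor k/2\rfloor.
\end{equation}
Since $k<n$, this forces $d\ge2$.
A summand of dimension $d$ is then dictated, so $\delta(F)\ge d$, and \eqref{eq:capacity} gives the bound.

\emph{Construction.}
Let $d$ be the value in the theorem.
Then $d\le n-1$ and \eqref{eq:capacity} holds.
So $A$ can be partitioned into $d+1$ nonempty groups, one of size at most $\lceil k/2\rceil$ and the others of size at most $\lfloor k/2\rfloor$.
The space $H$ is the orthogonal sum of the spaces $H_T$, for the groups $T$, and the $d$-dimensional space $Z$ of vectors that are constant on each group.
Let LP~1 choose the component in $Z$, and use a basis median on each $H_T$.

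This rule is admissible by Section~\ref{sec:examples}.
Its $(i,j)$-price uses only ratios within the union of the groups of $i$ and $j$, so (A3$_k$) holds.
In each median coordinate, an LP facing zero reports from the others can reach only a point or a half-line.
Lemma~\ref{lem:option}(b) then gives $Z_1=Z$ and $Z_\ell=\{0\}$ for $\ell>1$.
Hence $\delta(F)=d$.
\end{proof}

\subsection{Bounded Violations}

The lower bound also holds when the excluded assets may affect a price by any fixed factor.

\begin{proposition}\label{prop:bounded}
Let $F$ be admissible, $2\le k<n$, and $K<\infty$.
Suppose that each pair $i\ne j$ has a set $T_{ij}$ of at most $k$ assets with the following property: for $a\notin T_{ij}$, adding a multiple of $u_a$ to one report changes $\ip{e_{ij}}{F}$ by at most $K$.
Then $\delta(F)$ is at least the value in Theorem~\ref{thm:tradeoff}.
\end{proposition}

\begin{proof}
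The rules $F(tx)/t$ vanish at $0$ and share a Lipschitz constant.
Along some sequence $t\to\infty$, they converge locally uniformly to an admissible rule $G$, which satisfies (A3$_k$).
Suppose that LP $\ell$ dictates $v$ under $G$.
By Lemma~\ref{lem:option}, $G$ returns $\pm v$ when $\ell$ reports $\pm v$ and the others report $0$.
Both $v$ and $-v$ are therefore recession directions of the corresponding option set of $\ell$ under $F$.
By Lemma~\ref{lem:option}(b), $\ell$ dictates $v$ under $F$.
So $\delta(F)\ge\delta(G)$.
\end{proof}

\section{Characterization: The Least Dependent Rules}\label{sec:trees}

\subsection{Tree Rules}

Split $A$ into two nonempty parts, and keep splitting parts in two until only singletons remain.
The sets that occur, including $A$, are the \emph{clusters} of a binary tree.
If a cluster $T$ splits into $T'$ and $T''$, its \emph{balance} $v_T$ is the unit vector in the direction of $\one_{T'}/|T'|-\one_{T''}/|T''|$.
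Since
\begin{equation}\label{eq:balance}
H_T=H_{T'}\oplus H_{T''}\oplus\R v_T,
\end{equation}
the $n-1$ balances form an orthonormal basis of $H$.
A \emph{tree rule} has the form
\[
F(x)=\sum_T g_T\bigl(\ip{v_T}{x_1},\dots,\ip{v_T}{x_m}\bigr)\,v_T,
\]
where each $g_T$ is an admissible rule on $\R$.
Taking $g_T=\med$, or more generally a unanimous generalized median of \citet{moulin}, gives an anonymous tree rule.

\begin{theorem}[Average Dependence]\label{thm:trees}
Let $n\ge3$ and $m\ge2$.
Let $F$ be admissible with $\delta(F)\le1$, as is the case when $F$ is anonymous.
\begin{enumerate}[label=(\alph*),nosep]
\item Among any three assets, at most one of the three prices ignores the remaining asset.
\item The average of $|A_{ij}|$ over all pairs is at least $2(n+1)/3$.
\item Equality holds in (b) if and only if $F$ is a tree rule.
\end{enumerate}
\end{theorem}

By (a), the pairs whose prices obey mechanism IIA are disjoint.
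So at most $\lfloor n/2\rfloor$ of the $\binom n2$ prices obey it.
A tree with $\lfloor n/2\rfloor$ clusters of size two attains this number.

\subsection{Proof of the Characterization}

\begin{lemma}[Reciprocity]\label{lem:recip}
Let $F$ be admissible, and let $L\subseteq H$ be a subspace.
If $P_LF(x)$ depends only on $(P_Lx_\ell)_\ell$, then $P_{L^\perp}F(x)$ depends only on $(P_{L^\perp}x_\ell)_\ell$.
\end{lemma}

\begin{proof}
Let $O$ be an option set of one LP.
The map $P_O$ is the gradient of $\varphi(y)=\frac12\|y\|^2-\frac12\dist(y,O)^2$.
For $y\in L$ and $y'\in L^\perp$, the $L$-component of $\nabla\varphi(y+y')$ does not depend on $y'$.
Integrating gives $\varphi(y+y')=\varphi(y)+\varphi(y')-\varphi(0)$.
So the $L^\perp$-component of the gradient does not depend on $y$.
Now change the reports one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
(a) Take $\B$ as in \eqref{eq:basis}, and let $N_{ij}$ be the number of $v\in\B$ with $v_iv_j\ne0$.
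Suppose that $a\notin A_{ij}$.
Then $v_a(v_i-v_j)=0$ for every $v\in\B$.
Thus $v_av_i=v_av_j$, and if this product is nonzero, then $v_iv_j>0$.
But $\sum_{v\in\B}v_iv_j=\ip{u_i}{u_j}<0$, so some $v\in\B$ has $v_iv_j<0$.
We conclude that
\begin{equation}\label{eq:ultra}
a\notin A_{ij}\quad\Longrightarrow\quad N_{ia}=N_{ja}<N_{ij}.
\end{equation}
At most one pair in a triple can have the strictly largest count, which proves (a).

(b) Each set $A_{ij}$ contains $i$ and $j$, and each triple supplies at least two further memberships.
So
\[
\sum_{i<j}|A_{ij}|\ge2\binom n2+2\binom n3=\frac{2(n+1)}3\binom n2.
\]
Equality holds exactly when every triple has a price that ignores the remaining asset.

(c) Under a tree rule, $A_{ij}$ lies in the smallest cluster containing $i$ and $j$.
Every triple has a pair whose smallest cluster omits the third asset, so equality holds.

Conversely, suppose that equality holds.
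By \eqref{eq:ultra}, in every triple two counts are equal and the third is larger.
For a set $T$ of at least two assets, let $N_T$ be the smallest count of a pair within $T$.
The relation ``$i=j$ or $N_{ij}>N_T$'' is then transitive on $T$.
It has at least two classes, by the definition of $N_T$.
It has at most two, because no triple has three equal counts.
Split $T$ into these two classes.
Starting from $A$, this builds a binary tree.

Let $i\ne j$ lie in a cluster $T$, and let $a\notin T$.
Looking at the split that separates $a$ from $T$, we see that $N_{ij}>N_{ia}=N_{ja}$.
By \eqref{eq:ultra}, the price in this triple that ignores the remaining asset must be the $(i,j)$-price.
Hence $A_{ij}\subseteq T$.
So for every cluster $T$, the component $P_{H_T}F$ depends only on $(P_{H_T}x_\ell)_\ell$.

Let $T$ split into $T'$ and $T''$.
Since $v_T\in H_T$, the number $\ip{v_T}{F}$ is unchanged when a report moves along $H_T^\perp$.
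By Lemma~\ref{lem:recip}, it is also unchanged when a report moves along $H_{T'}$ or $H_{T''}$.
By \eqref{eq:balance}, it is a function $g_T$ of the numbers $\ip{v_T}{x_\ell}$.
Each $g_T$ is continuous and unanimous.
When all reports lie on $\R v_T$, so does the outcome, and (SP) for $F$ gives (SP) for $g_T$.
\end{proof}

\subsection{A Worked Example}

Let assets $1,2$ be volatile tokens and assets $3,4$ be stablecoins, and split the pool accordingly.
The median in the balance basis has $F_1-F_2=\med_\ell(x_{\ell1}-x_{\ell2})$ and $F_3-F_4=\med_\ell(x_{\ell3}-x_{\ell4})$.
These two prices obey mechanism IIA.
A cross price is
\[
F_1-F_3=\tfrac12\med_\ell(x_{\ell1}-x_{\ell2})-\tfrac12\med_\ell(x_{\ell3}-x_{\ell4})+\tfrac12\med_\ell(x_{\ell1}+x_{\ell2}-x_{\ell3}-x_{\ell4}).
\]
Each of the four cross prices depends on all four assets.
The average is $(2\cdot2+4\cdot4)/6=10/3$, as Theorem~\ref{thm:trees} requires.

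\section{The Cost of Auditing One Price}\label{sec:audit}

\subsection{Statement of the Bound}

A price may depend on many assets through only a few aggregates.
We now count those aggregates, and we allow them to be nonlinear.

\begin{definition}[Audit Dimension]
Let $F$ be anonymous, and let $i\ne j$.
A continuous map $\mu\colon H\to\R^r$ is a \emph{summary} for the $(i,j)$-price if
\[
\mu(y)=\mu(y')\quad\Longrightarrow\quad\ip{e_{ij}}{F(y,x_{-1})}=\ip{e_{ij}}{F(y',x_{-1})}\ \text{ for all }x_{-1}.
\]
Let $r_{ij}(F)$ be the least $r$ for which a summary exists.
The \emph{audit dimension} of $F$ is $r(F)=\max_{i\ne j}r_{ij}(F)$.
\end{definition}

By anonymity, $\mu$ is a summary exactly when the price is a function of $\mu(x_1),\dots,\mu(x_m)$.
Continuity prevents a whole report from being encoded in the digits of one number.
Under mechanism IIA, one number per LP suffices.

\begin{theorem}[Optimal Audit Dimension]\label{thm:audit}
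Let $n\ge3$ and $m\ge2$.
Every anonymous admissible rule satisfies
\[
r(F)\ge2\lg n-12\lg\lg n-42,
\]
and some basis median satisfies $r(F)\le2\lg n-2\lg\lg n+6$.
\end{theorem}

\subsection{From Continuous Summaries to a Basis}

We first pass to a translation-equivariant rule.
\citet{jia} also makes such a reduction, in order to compare approximation ratios.
Here we need to keep track of summaries, and we do so by zooming in at a point of generic continuity in the sense of \citet{fort}.

\begin{lemma}\label{lem:zoom}
Let $F$ be anonymous and admissible.
Then $H$ has an orthonormal basis in which each pair $i\ne j$ is separated by at most $r_{ij}(F)$ vectors.
\end{lemma}

\begin{proof}
For $w\in H$ and $\nu\in H^m$, write $w+\nu$ for the profile $(w+\nu_\ell)_\ell$.
Put
\[
N(w)=\{\nu\in H^m\mid F(w+\nu)=w\}.
\]
This set contains $0$, and the graph of $N$ is closed.
Moving a point along the ray from its projection through it does not change the projection.
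Applying this to one report at a time shows that $N(w)$ is closed under positive scaling.

For each $\xi\in H^m$, the function $w\mapsto\dist(\xi,N(w))$ is finite and lower semicontinuous.
It is therefore continuous on a dense $G_\delta$ set.
By Baire's theorem, there is a point $w$ at which it is continuous for every $\xi$ in a countable dense set.
The distance is $1$-Lipschitz in $\xi$, so continuity at $w$ holds for every $\xi$.

The rules $F_\varepsilon(x)=(F(w+\varepsilon x)-w)/\varepsilon$ vanish at $0$ and share a Lipschitz constant.
Along some sequence $\varepsilon\downarrow0$, they converge locally uniformly to an anonymous admissible rule $G$.
We claim that
\begin{equation}\label{eq:fibre}
G(x)=z\quad\Longleftrightarrow\quad x-z\in N(w).
\end{equation}
Indeed, $x-F_\varepsilon(x)\in N(w+\varepsilon F_\varepsilon(x))$, so the closed graph gives $x-G(x)\in N(w)$.
Conversely, if $x-z\in N(w)$, the choice of $w$ gives $\nu_\varepsilon\in N(w+\varepsilon z)$ with $\nu_\varepsilon\to x-z$.
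Then $F_\varepsilon(z+\nu_\varepsilon)=z$, and so $G(x)=z$.
By \eqref{eq:fibre}, $G$ commutes with common translations and with positive scalings.

Let $S_{ij}^G$ and $Q_{ij}^G$ be the spaces associated with $G$.
Let $\mu\colon H\to\R^r$ be a summary for the $(i,j)$-price of $F$, and suppose that $\dim S_{ij}^G>r$.
By the Borsuk--Ulam theorem, there are unit vectors $q_\varepsilon\in S_{ij}^G$ with $\mu(w+\varepsilon q_\varepsilon)=\mu(w-\varepsilon q_\varepsilon)$.
A limit point $q$ of these vectors satisfies
\[
\ip{e_{ij}}{G(q,x_{-1})}=\ip{e_{ij}}{G(-q,x_{-1})}\qquad\text{for all }x_{-1}.
\]
By translation, adding $2q$ to the first report never changes this price.
Scaling extends this to all multiples of $q$, and anonymity extends it to all LPs.
So the unit vector $q$ lies in $Q_{ij}^G\cap S_{ij}^G$, which is impossible.

Hence $\dim S_{ij}^G\le r_{ij}(F)$ for all pairs.
The basis that Theorem~\ref{thm:decomp} gives for $G$ has the required property.
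\end{proof}

\subsection{The Hamming Diameter of a Regular Simplex}

Written in an orthonormal basis $\B$, the points $u_a$ become $(v_a)_{v\in\B}\in\R^{n-1}$.
They are at mutual distance $\sqrt2$, and $u_i,u_j$ differ exactly in the coordinates that separate $i$ and $j$.
The dimension $n-1$ is essential in the next lemma, since the points $e_1,\dots,e_n$ of $\R^n$ differ pairwise in only two coordinates.

\begin{lemma}\label{lem:hamming}
Let $n\ge3$ points of $\R^{n-1}$ have mutual distance $\sqrt2$.
If any two of them differ in at most $D$ coordinates, then $n\le2^{15}D^6\,2^{D/2}$.
\end{lemma}

\begin{proof}
Index the points by $A$, and put
\[
\eta=\frac1{80D^3},\qquad s=16D^2+1,\qquad\Delta=2D\eta n.
\]
Then $(s+3)\Delta\le n/2$.
We may assume that $\eta n\ge1$, since otherwise the bound is immediate.

\emph{Step 1: a sparse matrix of low rank.}
Call a coordinate \emph{sparse} if it takes one value at more than $(1-\eta)n$ points.
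Translate the points so that this value is $0$ for every sparse coordinate.
Any other coordinate distinguishes two independent random points with probability at least $\eta$, so there are at most $D/\eta$ other coordinates.
Write point $a$ as $(w_a,y_a)$, where $y_a$ collects the sparse coordinates, and let $T_a$ be the support of $y_a$.
Each coordinate in $T_a$ distinguishes $a$ from more than half of the points, so $|T_a|\le2D$.

Say that $a$ \emph{meets} $b$ if $a=b$ or $T_a\cap T_b\ne\emptyset$.
Each index meets at most $\Delta$ indices.
Define the symmetric matrix $\Gamma$ by
\[
\Gamma_{aa}=1-\|y_a\|^2,\qquad\Gamma_{ab}=-\ip{y_a}{y_b}\quad(a\ne b).
\]
Then $\Gamma_{ab}=0$ unless $a$ meets $b$.
The distance condition gives
\begin{equation}\label{eq:gamma}
2\Gamma_{ab}=\Gamma_{aa}+\Gamma_{bb}-\|w_a-w_b\|^2\qquad\text{for all }a,b.
\end{equation}
So $\Gamma_{ab}=\ip{w_a}{w_b}+\gamma_a+\gamma_b$ for suitable numbers $\gamma_a$.
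It follows that $\Gamma$ has rank at most $D/\eta+2\le2D/\eta$, and that its quadratic form is nonnegative on zero-sum vectors.

\emph{Step 2: deleting exceptional indices.}
Suppose that some principal submatrix of order at most $s+1$ is not positive semidefinite.
Delete every index that meets one of its indices.
The remaining principal submatrix is then positive semidefinite.
Otherwise we would have two $\Gamma$-orthogonal vectors on which the form is negative, and their span would contain a nonzero zero-sum vector.
In either case, after at most $(s+1)\Delta$ deletions, all principal submatrices of order at most $s+1$ are positive semidefinite.

Suppose that some remaining indices $a$ have $\Gamma_{aa}=0$.
Any two of them have $\Gamma_{ab}=0$, so by \eqref{eq:gamma} they all share one value $w_a=w^*$.
Our points affinely span $\R^{n-1}$, so the only point equidistant from all of them is their centroid, at distance $\sqrt{1-1/n}$.
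Hence some point $b$ is not at distance $1$ from $(w^*,0)$.
This means that $\Gamma_{bb}\ne\|w_b-w^*\|^2$.
By \eqref{eq:gamma}, all the indices $a$ in question have $\Gamma_{ab}\ne0$, and so they meet $b$.
Delete these at most $\Delta$ indices.

We are left with a set $R$ of at least $n-(s+2)\Delta$ indices.
On $R$, define $\hat\Gamma_{ab}=\Gamma_{ab}/\sqrt{\Gamma_{aa}\Gamma_{bb}}$.
Every principal submatrix of $\hat\Gamma$ of order at most $s+1$ is a Gram matrix of unit vectors.
In particular, $|\hat\Gamma_{ab}|\le1$.

\emph{Step 3: finding a large support.}
We claim that every $R'\subseteq R$ with $|R'|\ge n/2$ contains an index $b$ with
\begin{equation}\label{eq:long}
2^{|T_b|}\ge\frac{\eta n}{256D^3}.
\end{equation}
For a nonzero symmetric matrix, the sum of the squared entries is at least the squared trace divided by the rank.
So some $a\in R'$ has
\[
\sum_{b\in R'}\hat\Gamma_{ab}^2\ge\frac{\eta|R'|}{2D}\ge\frac{\eta n}{4D}.
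\]
At most $\Delta$ terms are nonzero, so the terms with $|\hat\Gamma_{ab}|<1/(4D)$ contribute at most $\eta n/(8D)$.
Hence there is a set $J\subseteq R'$ with $|J|\ge\eta n/(16D)$ on which $\hat\Gamma_{ab}$ has constant sign and absolute value at least $1/(4D)$.

No $s$ indices of $J$ have pairwise nonnegative products $\ip{y_b}{y_c}$.
To see this, represent such indices and $a$ by unit vectors $\zeta_b$ and $\zeta_a$ with inner products given by $\hat\Gamma$.
The $s$ vectors $\zeta_b$ would have pairwise nonpositive inner products.
Then
\[
\frac s{4D}\le\Bigl|\Bigl\langle\zeta_a,\sum_b\zeta_b\Bigr\rangle\Bigr|\le\Bigl\|\sum_b\zeta_b\Bigr\|\le\sqrt s,
\]
contrary to $s>16D^2$.

Give each sparse coordinate an independent uniform sign.
With probability $2^{-|T_b|}$, the vector $y_b$ agrees with these signs throughout its support.
The vectors that agree have pairwise nonnegative products, so at most $16D^2$ of them are indexed by $J$.
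Taking expectations gives $\sum_{b\in J}2^{-|T_b|}\le16D^2$.
Together with the bound on $|J|$, this proves \eqref{eq:long}.

\emph{Step 4: two disjoint supports.}
Apply Step~3 to $R$ to obtain an index $b$.
Remove the indices that meet $b$.
At least $n-(s+3)\Delta\ge n/2$ indices remain, so Step~3 gives a second index $c$.
The supports $T_b$ and $T_c$ are disjoint, and therefore
\[
D\ge|T_b|+|T_c|\ge2\lg\frac{\eta n}{256D^3}=2\lg\frac n{20480\,D^6}.
\]
Since $20480<2^{15}$, the lemma follows.
\end{proof}

\subsection{Proof of the Bound}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Put $\lambda=\lg n$.

\emph{Lower bound.}
Let $D=r(F)$.
Lemmas~\ref{lem:zoom} and~\ref{lem:hamming} give $D\ge2\lambda-12\lg D-30$.
If $D\le2\lambda$, this is at least $2\lambda-12\lg\lambda-42$.
If $D>2\lambda$, there is nothing to prove.

\emph{Construction.}
The balances of a tree of minimum depth separate each pair at most $2\lceil\lambda\rceil-1$ times.
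We save the second-order term by replacing the top levels of the tree.

Choose one asset $z$.
Divide the others as evenly as possible into $t=\lceil\lambda/2\rceil$ groups $T_1,\dots,T_t$.
Within each group, take the balances of a binary tree of depth at most
\[
h=\Bigl\lceil\lg\frac{n-1}t\Bigr\rceil\le\lambda-\lg\lambda+2.
\]
For $b=1,\dots,t$, put
\[
f_b=\one_{T_b}+\beta_be_z,\qquad\beta_b=\frac{|T_b|}{\sqrt n-1}.
\]
The entries of $f_b$ sum to $\sqrt n\,\beta_b$.
Hence $\|P_Hf_b\|^2=|T_b|$, and $\ip{P_Hf_b}{P_Hf_c}=\beta_b\beta_c-\beta_b\beta_c=0$ for $b\ne c$.
The vectors $P_Hf_b$ are constant on each group, so they are orthogonal to the balances.
After normalization we have $t+\sum_b(|T_b|-1)=n-1$ orthonormal vectors, which form a basis $\B$.

Two assets other than $z$ are separated by at most $2h$ balances and at most two of the vectors $P_Hf_b$.
A pair containing $z$ is separated by at most $h+t$ vectors.
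Both $2h+2$ and $h+t$ are at most $2\lambda-2\lg\lambda+6$.
The coordinates along the separating vectors form a summary for the corresponding price of $F_\B$.
\end{proof}

\section{The Transferred Bounds for Opinion Pools}\label{sec:pools}

Read the assets as outcomes and the weight vectors as strictly positive probability distributions.
A rule then becomes an opinion pool, and its prices become pooled odds.
A Bayesian update by a common positive likelihood translates all reports by the same vector of $H$.
So a pool is externally Bayesian exactly when it commutes with common translations.

Every basis median does so.
Anonymous, unanimous, continuous, externally Bayesian pools can therefore be strategy-proof in the Aitchison metric.
The pooling impossibility in \citet[Section~9]{feys} consequently needs a hypothesis beyond those it lists.
Its proof invokes \citet{genest}, who also assumes that the pooled probability of an outcome is, up to normalization, a function of the experts' probabilities of that outcome.
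Theorem~\ref{thm:tradeoff} supplies a very weak locality hypothesis that suffices, even without external Bayesianity.

\begin{corollary}
With $n\ge3$ outcomes and $m\ge2$ experts, consider an anonymous, unanimous, continuous pool of strictly positive distributions.
If the pooled odds of each pair of outcomes ignore at least one outcome, then the pool is manipulable in the Aitchison metric.
\end{corollary}

The bounds of Theorems~\ref{thm:trees} and~\ref{thm:audit} also apply to pools.
Their constructions can be taken to be basis medians, so both theorems remain valid within the externally Bayesian class.

\section{Discussion}\label{sec:discussion}

\subsection{Scope and Bounds}

The results concern deterministic rules on the full open simplex, with preferences given by Aitchison distance.
They hold for every $m\ge2$, and none of the bounds depends on $m$.
For mechanisms that use deposits, Theorem~\ref{thm:tradeoff} applies at every deposit profile, so it also covers stake-weighted voting.
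The statements that assume anonymity apply at equal deposits.
Theorems~\ref{thm:tradeoff} and~\ref{thm:trees} are exact for every $n\ge3$.
The lower bound in Theorem~\ref{thm:audit} is informative only for very large $n$, and we have not optimized its constants.

\subsection{Open Questions}

\paragraph{(Q1) The second-order term.}
The optimal audit dimension falls short of $2\lg n$ by between $2\lg\lg n$ and $12\lg\lg n$, up to additive constants.
We do not know the correct coefficient.

\paragraph{(Q2) The strength of dependence.}
By Proposition~\ref{prop:bounded}, an anonymous admissible rule has a price on which every asset has an unbounded effect.
The elasticity of that effect could still be small.
How small can the largest elasticity of a price with respect to a third asset be?

\subsection{Concluding Remarks}

Mechanism IIA asks that a price concern few assets and that it be computable from few numbers.
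For anonymous, unanimous, strategy-proof rules, the first demand fails completely, since some price involves the whole pool.
The second can be met at logarithmic cost.
A designer who values auditability can let the LPs vote by medians on a balanced tree of baskets.
Within this class, that rule minimizes average dependence exactly and audit dimension to first order.

\end{document}
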